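# Worst-Case Identified Sets in a Binary Choice Panel Data Model with a Predetermined Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the identified set can be in a $T$-period binary choice panel with a predetermined binary covariate, when nature chooses both the distribution of the individual effect on the real line and the feedback process. We require only that some units move from $X=0$ to $X=1$ between the first two periods. For the logit model, two coefficient values are observationally equivalent under some data generating process if and only if $(T-1)\omega<1$, where $\omega$ is an explicit ratio of elliptic integrals. This criterion holds for every $T$ under staggered adoption, and for $T\le5$ under unrestricted feedback. For longer panels with unrestricted feedback, we determine exactly when the worst case is bounded and show that it shrinks exponentially in $T$. In the probit model, any two values of the same sign are observationally equivalent under some data generating process, however long the panel.

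## 1 Introduction

A researcher who lets a covariate respond to past outcomes usually has to settle for bounds on its coefficient. Whether that is a serious loss depends on how wide the bounds are, and she would like to know this before seeing the data.

Bonhomme, Dano and Graham (2023), henceforth BDG, study a binary choice model with a binary predetermined covariate. They prove that the coefficient $\theta$ is generically not point-identified at any panel length, even in the logit case that Rasch (1960) solved under strict exogeneity. They also compute identified sets for $T=2,3,4$. The sets are narrow, and look much alike for logit and probit. BDG caution that these calculations use one design, and that other feedback processes might produce wider sets.

Later work has characterized the moment equalities that survive feedback (Bonhomme, Dano and Graham, 2026), examined Markovian feedback (Shin, 2026), and given general methods for computing the identified set of a given distribution (Botosaru, Loh and Muris, 2026), in the tradition of Honoré and Tamer (2006). For average effects, bounds or biases that decay exponentially in $T$ appear in Chernozhukov, Fernández-Val, Hahn and Newey (2013), Davezies, D'Haultfœuille and Laage (2025), and Beyhum, Dhaene, Pakel and Weidner (2026). The second of these papers, which uses Chebyshev approximation in the strictly exogenous logit model, is the closest to ours in method. We know of no earlier characterization of the worst case for the coefficient under feedback.

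We address two questions. First, given $\theta$ and $T$, which other values can enter the identified set under *some* data generating process (DGP)? Second, how does the answer depend on the error distribution? Throughout, individual effects range over the real line, and some units switch from $X=0$ to $X=1$ in the second period.

On the first question, we obtain an exact formula in the logit model. It covers unrestricted feedback for $T\le5$, and staggered adoption for all $T$. For example, when $\theta=0.5$ and $T=4$, the identified set lies in an interval with endpoints approximately $0.472$ and $0.534$ for every DGP, and no smaller set has this property. For unrestricted feedback and $T\ge6$ we do not find the exact set. We do find exactly when it is bounded, and we bound its diameter above and below by geometric sequences in $T$.

On the second question, logit and probit turn out to be opposite cases. In the probit model nothing beyond the sign of $\theta$ is guaranteed, at any $T$. Among positive log-concave error densities, every pair of values can eventually be told apart under all DGPs if and only if both tails are exponential.

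Section 2 sets up the problem. Section 3 links it to polynomial approximation and treats the probit model. Sections 4 and 5 treat the logit model, and Section 6 concludes. Proofs not given in the text are in the appendix.

## 2 The model

We drop the unit subscript. The outcome $Y_t$ and the covariate $X_t$ are binary, and
$$\Pr(Y_t=1\mid Y^{t-1},X^t,\alpha)=F(\theta X_t+\alpha),\qquad t=1,\dots,T,$$
where $T\ge2$, $\theta\in\mathbb R$, and $F$ is a known, continuous, strictly increasing cdf on $\mathbb R$. The distribution $\pi$ of $\alpha$ given $X_1$ is unrestricted. So is the feedback process $G$, which collects the probabilities $\Pr(X_t=1\mid Y^{t-1},X^{t-1},\alpha)$.

Let $Q(\theta,\pi,G)$ be the distribution of the data given $X_1=0$ and given $X_1=1$. The identified set $\Theta^I$ contains every $\tilde\theta$ such that $Q(\tilde\theta,\tilde\pi,\tilde G)=Q(\theta,\pi,G)$ for some $(\tilde\pi,\tilde G)$. Nothing can be learned if the covariate never moves, so we impose one observable condition.

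**Assumption 1.** $\Pr(X_2=1\mid X_1=0)>0$.

Two distinct values $\theta,\tilde\theta$ are *confusable* if both can generate one and the same distribution satisfying Assumption 1. They are *confusable under staggered adoption* if that distribution can also be chosen with $X_1\le\dots\le X_T$ almost surely.

The *worst-case identified set* $W_T(\theta)$ consists of $\theta$ and all values confusable with it. It is the union of $\Theta^I$ over all DGPs that have coefficient $\theta$ and satisfy Assumption 1. We write $W^s_T(\theta)\subseteq W_T(\theta)$ for its counterpart under staggered adoption.

Let $p=F(\alpha)$ and $q=F(\theta+\alpha)$, so that
$$p=r_\theta(q),\qquad r_\theta(q):=F(F^{-1}(q)-\theta).$$
As in BDG's Remark 1,
$$\mathbb E[Y_2-Y_1\mid X_1=0]=\mathbb E[X_2(q-p)\mid X_1=0]\tag{1}$$
has the sign of $\theta$. Confusable values are therefore nonzero and have the same sign.

Replacing $Y$ by $1-Y$ changes the sign of $\theta$ and reflects $F$. We can thus concentrate on $0<\tilde\theta<\theta$, in which case $r_\theta(q)<r_{\tilde\theta}(q)<q$ on $(0,1)$.

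## 3 Observational equivalence and polynomial approximation

### 3.1 A general result

Say that a polynomial $P$ *lies between* $r_\theta$ and $r_{\tilde\theta}$ if $r_\theta\le P\le r_{\tilde\theta}$ on $(0,1)$.

**Lemma 1.** *Let $0<\tilde\theta<\theta$. Suppose that no polynomial of degree at most $T-1$ lies between $r_\theta$ and $r_{\tilde\theta}$.*

*(a) The two values are confusable under staggered adoption.*

*(b) If $F$ is symmetric, they are also confusable through two DGPs in which $\alpha$ has the same finite support, every support point has positive probability given either value of $X_1$, and all feedback probabilities lie in $(0,1)$.*

To see the role of polynomials, consider units that switch in period 2 and never return. Their remaining outcomes reveal the means of polynomials in $q$ of degree up to $T-1$, while (1) involves the mean of $r_\theta(q)$. The lemma shows that if this comparison cannot always tell the two values apart, no other feature of the data can. Part (b) shows that the failure occurs within the interior DGPs that BDG consider.

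### 3.2 The probit model

A polynomial lying between the two curves satisfies $P(1)=1$, so $1-P(q)=O(1-q)$ as $q\to1$. It also satisfies, with $u=F^{-1}(q)$,
$$\frac{1-P(q)}{1-q}\ \ge\ \frac{1-F(u-\tilde\theta)}{1-F(u)}.\tag{2}$$
For the normal distribution the right-hand side diverges as $u\to\infty$. No polynomial of any degree will do, and Lemma 1 gives the following.

**Corollary 1.** *In the probit model, $W_T(\theta)=W_T^s(\theta)=(0,\infty)$ for every $\theta>0$ and every $T\ge2$. The case $\theta<0$ is symmetric.*

This does not conflict with the narrow probit sets computed by BDG. They fix one DGP and a bounded support for $\alpha$, whereas (2) uses the tail.

### 3.3 Models with exponential tails

Suppose $F$ has a positive log-concave density. The hazard rates are then monotone, so the limits
$$c_+=\lim_{u\to\infty}\frac{F'(u)}{1-F(u)},\qquad c_-=\lim_{u\to-\infty}\frac{F'(u)}{F(u)}$$
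exist in $(0,\infty]$.

**Proposition 1.** *If $c_+$ and $c_-$ are finite, then any two given distinct values are not confusable once $T$ is large enough. If $c_+=\infty$, any two positive values are confusable under staggered adoption for every $T$. If $c_-=\infty$, the same holds for any two negative values.*

## 4 The worst case in the logit model

### 4.1 Main result

Now let $F$ be logistic. For $\theta\ne\tilde\theta$, let $\omega(\tilde\theta,\theta)$ be the probability that a planar Brownian motion started at the origin hits the real segment joining $\tilde\theta$ and $\theta$ before it leaves the strip $\{|\operatorname{Im}z|<\pi\}$.

This probability equals one if the segment contains the origin. Otherwise it is less than one, and it increases strictly as the segment is lengthened. For $0<\tilde\theta<\theta$, Appendix C shows that
$$\omega=\frac{I(e^{-\tilde\theta/2},k)}{I(1,k)},\qquad I(s,k)=\int_0^s\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad k=e^{-(\theta-\tilde\theta)/2}.\tag{3}$$

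**Lemma 2.** *Let $0<\tilde\theta<\theta$ and $n\ge1$. A polynomial of degree at most $n$ lies between $r_\theta$ and $r_{\tilde\theta}$ if and only if $n\,\omega(\tilde\theta,\theta)\ge1$.*

The proof reduces the problem to the extremal polynomials on two intervals of Achieser (1932). Together with Lemma 1, it gives one direction of our main result.

**Theorem 1.** *Consider the logit model, and let $\theta\ne\tilde\theta$.*

*(a) For every $T\ge2$, the two values are confusable under staggered adoption if and only if*
$$(T-1)\,\omega(\tilde\theta,\theta)<1.\tag{4}$$

*(b) For $2\le T\le5$, they are confusable under unrestricted feedback if and only if (4) holds.*

Under staggered adoption, exactly $1+\lceil1/\omega\rceil$ periods are therefore needed to distinguish two values under all DGPs. Identification of the sign from two periods is the case $\omega=1$.

**Corollary 2.** *Consider the logit model.*

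*(a) Let $0<\tilde\theta<\theta$. Under unrestricted feedback, the two values are always confusable when $T=2$. For $T=3$ and $T=4$ they are confusable if and only if, respectively,*
$$e^{\tilde\theta}+e^{-\theta}>2,\qquad\qquad \sinh\frac{\theta+\tilde\theta}{2}>2\sinh\frac\theta2 .$$

*(b) For $\theta>0$, $W_T^s(\theta)$ is an open interval. Its endpoints are*
$$\theta\pm16\tanh(\theta/4)^{T-1}(1+o(1)),$$
*both as $T\to\infty$ with $\theta$ fixed and as $\theta\to0$ with $T\ge3$ fixed.*

### 4.2 Numerical illustration

The table reports $W_T(\theta)$ in the logit model with unrestricted feedback, to three decimals. In the probit model every entry would be $(0,\infty)$.

| $\theta$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|---|
| 0.5 | $(0,\infty)$ | $(0.332,\ 1.046)$ | $(0.472,\ 0.534)$ | $(0.496,\ 0.504)$ |
| 1 | $(0,\infty)$ | $(0.490,\ \infty)$ | $(0.822,\ 1.378)$ | $(0.948,\ 1.065)$ |
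| 2 | $(0,\infty)$ | $(0.623,\ \infty)$ | $(1.180,\ \infty)$ | $(1.534,\ \infty)$ |

The narrow two-period sets in BDG thus reflect their design. With four or five periods and a moderate coefficient, narrowness is a property of the logit model itself, however small the positive share of switchers. Each entry is a union over DGPs, so a single DGP need not fill it.

## 5 Unrestricted feedback in longer panels

When the covariate can return to zero, the date of return may depend on outcomes and on $\alpha$. By Theorem 1, this does not enlarge the worst case when $T\le5$. The next result covers every $T$.

**Theorem 2.** *Consider the logit model with unrestricted feedback and $T\ge2$.*

*(a) For $\theta\ne0$, $W_T(\theta)$ is bounded if and only if*
$$|\theta|<-2\log\sin\frac{\pi}{2(T-1)}.$$

*(b) If $0<\tilde\theta<\theta$ are confusable, then $1-e^{-(\theta-\tilde\theta)}<(1-e^{-\theta})^{T-1}$.*

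*(c) For every $\bar\theta>0$ there is a constant $C$, independent of $T$, such that confusable values $0<\tilde\theta<\theta\le\bar\theta$ satisfy $\theta-\tilde\theta\le C\tanh(\theta/2)^{T-1}$.*

*(d) Fix $T\ge3$ and $0<\kappa<1/[e(T-1)^2]$. For all small enough $\theta>0$, the values $\theta$ and $\theta-\kappa(\theta/2)^{T-1}$ are confusable.*

Part (b) can be rewritten as $\sum_{j=1}^{T-2}(1-e^{-\theta})^j<e^{\tilde\theta}-1$, which shows that $W_T$ shrinks to a point as $T\to\infty$. By (c) and Corollary 2, for fixed $\theta\ne0$ its diameter is then at least of order $\tanh(|\theta|/4)^T$ and at most of order $\tanh(|\theta|/2)^T$.

Part (d) shows that $\tanh(\theta/2)$ in (c) cannot be replaced by $\tanh(c\theta)$ for any $c<1/2$. It also shows that Theorem 1(b) does not extend to all $T$. Since $2^n>16en^2$ for $n\ge13$, the set $W_T(\theta)$ is strictly larger than $W^s_T(\theta)$ when $T\ge14$ and $\theta>0$ is small enough.

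## 6 Conclusion

Chamberlain (2010) showed that the logit is special in two-period panels with strictly exogenous covariates. Feedback removes point-identification, but the logit keeps a guarantee that the probit lacks: its identified set shrinks exponentially in $T$, uniformly over heterogeneity distributions and feedback processes that satisfy Assumption 1.

Two questions remain. We have not determined $W_T(\theta)$ exactly for $T\ge6$ under unrestricted feedback. In addition, the least favorable DGPs come from a separation argument and may involve few switchers or extreme individual effects. It would be useful to know how much the worst case improves when these are ruled out.

# APPENDIX

A *rule* is a deterministic map from histories to the next covariate. Given $\alpha$, every feedback process is a mixture of rules, since the covariate that follows each history can be drawn in advance.

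We write $\mathbb E_\theta$ for the expectation under $\theta$, given $\alpha$, a rule and, where relevant, the first covariate. Inequalities involving $\mathbb E_\theta$ are meant for all $\alpha$ and all rules. Under $\tilde\theta$, the symbol $q$ stands for $F(\tilde\theta+\alpha)$.

## A Proof of Lemma 1

In part (a) we admit only rules under which the covariate never decreases. In part (b) we admit all rules. Consider a statistic $\phi$ of $t\le T$ periods whose first covariate is $x$. Call it *separating* if $\mathbb E_\theta\phi\ge0\ge\mathbb E_{\tilde\theta}\phi$, and *trivial* if both means are always zero.

**Step 1: separating statistics are trivial.** We use induction on $t$. Under the rule that holds the covariate at $x$, outcomes are i.i.d., with a success probability that ranges over $(0,1)$ under either parameter. The mean of $\phi$ is the same polynomial in this probability under both parameters, so it vanishes identically. This settles $t=1$, and also $x=1$ in part (a).

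In part (b), the map $(X,Y)\mapsto(1-X,1-Y)$ preserves the model and its coefficient, so $x=1$ reduces to $x=0$.

Let $x=0$ and $t\ge2$. Let $\phi^0(y^t)$ be the value of $\phi$ when all covariates are zero, and suppose $\phi^0\not\equiv0$. Since its mean vanishes for every $p$, it cannot depend on $y_1$ alone. Let $s\ge2$ be the last date on which it depends, and choose a history $y^{s-1}$ after which $\phi^0=c+dy_s$ with $d\ne0$.

Consider the rule that sets the covariate to one from date $s$ onward after this history, and keeps it at zero otherwise. The mean of $\phi$ is
$$\Pr(y^{s-1}\mid\alpha)\,\{R(q)-c-dp\},\tag{A1}$$
where $R$ is a polynomial of degree at most $t-s+1\le T-1$ that does not depend on the parameter. Hence $d\,r_\theta\le R-c\le d\,r_{\tilde\theta}$. It follows that $d>0$ and that $(R-c)/d$ lies between the two curves, a contradiction. So $\phi^0\equiv0$.

Now fix $(y_1,x_2)$, and use rules that keep the covariate at zero after the outcome $1-y_1$. They show that $\phi$, restricted to histories starting with $(y_1,x_2)$, is a separating statistic of $t-1$ periods. Each such restriction is trivial by induction, and therefore so is $\phi$.

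**Step 2: a common distribution.** Fix $X_1=0$. Let $M$ be the convex hull of the distributions generated under $\theta$ by pairs of an $\alpha$ and an admitted rule. Define $\tilde M$ likewise under $\tilde\theta$.

Convex sets with disjoint relative interiors can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). Such a hyperplane would give a nontrivial separating statistic. The two relative interiors therefore share a point $Q_0$.

Place $Q_0$ in the relative interior of a simplex in $M$ of the same dimension as $M$, and do the same in $\tilde M$. The vertices involve only a finite set $\mathcal S$ of values of $\alpha$. So $Q_0$ stays in both relative interiors when $\alpha$ is restricted to $\mathcal S$, or to any larger finite set.

A relative interior point of the hull of finitely many points is a mixture of them with all weights positive (ibid., Theorem 6.9). Under each parameter, take such a mixture. Let $\pi$ be its marginal distribution of $\alpha$, and let $G$ be the implied probability of $X_t=1$ given $\alpha$ and the past. This is a DGP of the model, and every admitted move has positive probability.

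In part (a), let units with $X_1=1$ remain at one, and give $\theta+\alpha$ and $\tilde\theta+\alpha$ the same distribution. In part (b), repeat Step 2 for $X_1=1$, and use one set $\mathcal S$ for both initial conditions. ∎

## B Proof of Proposition 1

Integrating the hazard rates gives
$$\frac{1-F(u-\theta)}{1-F(u)}\to e^{c_+\theta}\ \ (u\to\infty),\qquad \frac{F(u-\theta)}{F(u)}\to e^{-c_-\theta}\ \ (u\to-\infty).$$
If $c_+=\infty$, apply (2) and Lemma 1(a). If $c_-=\infty$, first replace $Y$ by $1-Y$.

Suppose both limits are finite and $0<\tilde\theta<\theta$. Put $z_0=p$, $z_1=q$, $D_{0,\theta}(z)=r_{-\theta}(z)-z$ and $D_{1,\theta}(z)=z-r_\theta(z)$. Then $q-p=D_{x,\theta}(z_x)$ for $x=0,1$.

By the limits above, $D_{x,\theta}(z)/[z(1-z)]$ extends continuously to $[0,1]$ and is strictly increasing in $\theta$ at every point. Weierstrass's theorem gives $\varepsilon>0$ and polynomials $g_x$, divisible by $z(1-z)$, with
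$$D_{x,\tilde\theta}(z)+\varepsilon z(1-z)\le g_x(z)\le D_{x,\theta}(z)-\varepsilon z(1-z).$$
The same limits show that $q(1-q)/[p(1-p)]$ is bounded, and bounded away from zero, under each parameter.

For $t\ge2$ and $x=X_t$, let $\hat z$ be the average outcome over the earlier periods $s\ge2$ with $X_s=x$. Put
$$R_t=g_x(\hat z)+g_x'(\hat z)(Y_t-\hat z),$$
with $R_t=0$ if there is no such period. Given the past, the mean of $R_t$ differs from $g_x(z_x)$ by at most $C(\hat z-z_x)^2$, or by at most $Cz_x(1-z_x)$ if there is no such period.

Generate the outcomes by reading successive entries from two i.i.d. sequences, one for each covariate value. Under any rule, the expected sum of these discrepancies is at most
$$C\sum_{x=0}^1z_x(1-z_x)\Big(1+\sum_{j<T}\frac1j\Big).$$

For large $T$, the average $R$ of $R_2,\dots,R_T$ therefore satisfies $\mathbb E_\theta R<q-p$ and $\mathbb E_{\tilde\theta}R>q-p$. By (1) and Assumption 1, the mean of $Y_2-Y_1-X_2R$ given $X_1=0$ is positive under $\theta$ and negative under $\tilde\theta$. ∎

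## C Proof of Lemma 2

From here on $F$ is logistic and $0<\tilde\theta<\theta$. We write
$$b=e^\theta,\qquad\lambda=1-e^{-\theta},\qquad a=1/\lambda,$$
with tildes for $\tilde\theta$, so that $1<a<\tilde a$. Then
$$r_\theta(q)=\frac{(a-1)q}{a-q},\qquad r_{\tilde\theta}(q)-r_\theta(q)=\frac{(\tilde a-a)\,q(1-q)}{(a-q)(\tilde a-q)}.\tag{A2}$$

**Step 1: two expressions for $\omega$.** The map $z\mapsto1/(1-e^{-z})$ sends the strip conformally onto the complement of $[0,1]$ in the Riemann sphere. It sends $0$ to $\infty$ and $[\tilde\theta,\theta]$ to $[a,\tilde a]$.

Harmonic measure from $\infty$ is equilibrium measure (Ransford, 1995, Theorem 4.3.14). Hence $\omega$ is the mass that the equilibrium measure of $[0,1]\cup[a,\tilde a]$ gives to $[a,\tilde a]$.

For (3), regard the hitting probability as a harmonic function $h$ of the starting point. It is symmetric about the real axis. In the coordinate $w=e^z$ on the upper half-plane, $h$ equals zero on $(-\infty,0)$, equals one on $[\tilde b,b]$, and has zero normal derivative on the rest of the boundary.

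The Schwarz–Christoffel map $\zeta(w)=\int_0^w[s(\tilde b-s)(b-s)]^{-1/2}ds$ takes the half-plane to a rectangle, with these two sets as its vertical sides. So $h=\operatorname{Re}\zeta/\zeta(\tilde b)$. Setting $w=1$ and substituting $s=\tilde bt^2$ gives (3).

In particular, $\omega$ is continuous. It tends to one as $\tilde\theta\to0$ and to zero as $\tilde\theta\to\theta$.

**Step 2: a reformulation.** Write $P=(1-H)r_\theta+Hr_{\tilde\theta}$. By (A2), $P$ is a polynomial of degree at most $n$ lying between the curves if and only if $H$ is a polynomial of degree at most $n$ with
$$H(a)=1,\qquad H(\tilde a)=0,\qquad0\le H\le1\text{ on }[0,1].\tag{A3}$$
For the forward direction, note that $P(0)=0$ and $P(1)=1$, so the factor $q(1-q)$ cancels when we solve for $H$.

**Step 3: the case $n\omega=1$.** This construction is classical (Achieser, 1932; Totik, 2001). On the upper half-plane let
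$$\gamma(z)=\int_{\tilde a}^z\frac{(s-c)\,ds}{\sqrt{s(s-1)(s-a)(s-\tilde a)}},$$
where $c\in(1,a)$ makes the integral over $(1,a)$ vanish. The equilibrium density of the two intervals is the modulus of the integrand divided by $\pi$.

Moving leftward, $\gamma$ runs from $0$ to $i\pi\omega$ on $[a,\tilde a]$, and from $i\pi\omega$ to $i\pi$ on $[0,1]$. Its imaginary part is constant on each remaining piece of the real axis.

If $n\omega=1$, then $\cosh n\gamma$ is real on the whole axis and grows like $|z|^n$. By reflection it is a polynomial of degree $n$. The polynomial $H^*=(1-\cosh n\gamma)/2$ satisfies (A3), and takes the values one and zero alternately at $n$ points of $[0,1]$.

**Step 4: the general case.** If $n\omega\ge1$, choose $\theta^*\in[\tilde\theta,\theta)$ with $n\omega(\theta^*,\theta)=1$. The polynomial lying between $r_\theta$ and $r_{\theta^*}$ also lies between $r_\theta$ and $r_{\tilde\theta}$.

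Suppose instead that $n\omega<1$ and that a suitable $P$ exists. For $n=1$ this forces $P(q)=q>r_{\tilde\theta}(q)$, which is impossible.

For $n\ge2$, choose $\theta^*\in(0,\tilde\theta)$ with $n\omega(\theta^*,\theta)=1$, and let $a^*>\tilde a$ be the corresponding value of $a$. Let $H$ represent $P$ relative to the pair $(\theta^*,\theta)$, and let $H^*$ be the polynomial of Step 3 for that pair. By (A2),
$$0\le H(q)\le\frac{(\tilde a-a)(a^*-q)}{(a^*-a)(\tilde a-q)}<1\quad\text{on }[0,1].$$
Then $(H-H^*)/[(a-q)(a^*-q)]$ is a polynomial of degree at most $n-2$ that is alternately negative and nonnegative at $n$ points. Its divided difference of order $n-1$ at those points is nonzero, a contradiction. ∎

## D Proof of Theorem 1

### D.1 A family of moment inequalities

Let $f=1/(a-q)$, $\tilde f=1/(\tilde a-q)$, and $L_a(y)=(1-y)/a+y/(a-1)$. Under $\theta$, (A2) gives
$$q-p=\lambda q(1-p)=q(1-q)f,\qquad f=L_a(p)=\lambda(1+qf).\tag{A4}$$
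The same identities hold with tildes under $\tilde\theta$. The function $L_a$ is strictly decreasing in $a$ at each point of $[0,1]$.

Call a statistic $U$ of periods $4,\dots,T$ *valid* if $\mathbb E_\theta U\le f$ and $\mathbb E_{\tilde\theta}U\ge\tilde f$, where the rule also chooses $X_4$. When $T=3$, $U$ is a constant. Call $U$ *strictly valid* if, in addition, the second inequality is always strict.

**Lemma A1.** *Let $U$ be valid and $c\in[\tilde\lambda,\lambda]$. Given $X_1=0$, the statistic*
$$\phi=Y_2-Y_1-X_2Y_2(1-Y_3)\,[X_3U+(1-X_3)c]$$
*satisfies $\mathbb E_\theta\phi\ge0\ge\mathbb E_{\tilde\theta}\phi$. If a strictly valid $U$ exists, then $\theta$ and $\tilde\theta$ are not confusable.*

*Proof.* Condition on $Y_1$ and on $X_2=1$. The subtracted term has mean $q(1-q)\mathbb EU$ or $cq(1-p)$, according to the value of $X_3$ that follows $Y_2=1$. By (A4), both expressions are at most $q-p$ under $\theta$, and at least $q-p$ under $\tilde\theta$. Now use (1).

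If $U$ is strictly valid and $c=\lambda$, the comparison under $\tilde\theta$ is strict. Assumption 1 then makes the population mean of $\phi$ negative under $\tilde\theta$. ∎

### D.2 Proof of the theorem

If the segment joining the two values contains zero, then $\omega=1$ and (1) settles the claim. By symmetry we may take $0<\tilde\theta<\theta$. If (4) holds, Lemmas 1 and 2 show that the values are confusable under staggered adoption.

Suppose that (4) fails, so that $T\ge3$. Take $P$ of degree at most $T-1$ from Lemma 2, with its associated $H$. We can write
$$P=q-q(1-q)S,\qquad S(q)=\sum_{j=0}^{T-3}s_jq^j,\qquad\tilde f\le S\le f\text{ on }[0,1].\tag{A5}$$
Assume that both parameters generate the same distribution, satisfying Assumption 1. All probabilities below are conditional on $X_1=0$.

For $t\ge2$, let $A_t$ be the event that $X_2=\dots=X_t=1$ and that $(Y_2,\dots,Y_t)$ is an initial segment of $(1,0,1,1,\dots)$.

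**Step 1: $\Pr(A_t,\,X_{t+1}=0)=0$ for $2\le t<T$.** Under staggered adoption this holds by definition. For unrestricted feedback with $T\le5$, take any $a'\in[a,\tilde a]$, put $c=1/a'$, and define
$$U=\begin{cases}s_0+s_1Y_4+s_2Y_4Y_5&\text{if no covariate after period 3 is zero},\\ L_{a'}(Y_4)&\text{if }X_4=0,\\ s_0+Y_4L_{a'}(Y_5)/a'&\text{if }X_4=1,\ X_5=0.\end{cases}$$
Terms and cases that refer to periods beyond $T$ are omitted.

Under any rule, the mean of $U$ is one of $S(q)$, $L_{a'}(p)$ and $s_0+qL_{a'}(p)/a'$. Since $\tilde\lambda\le s_0\le\lambda$, (A4) and (A5) show that $U$ is valid. By Lemma A1, $\phi$ has mean zero under the common distribution for every $a'$.

But $\phi$ is nondecreasing in $a'$. It is strictly increasing in $a'$ on the events
$$\{A_2,X_3=0,Y_3=0\},\qquad\{A_3,X_4=0\},\qquad\{A_4,X_5=0\},$$
as far as they are defined. These events are therefore null. Since $p<1$, so is $\{A_2,X_3=0\}$.

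**Step 2: matching moments.** Let $\nu(B)=\Pr(q\in B,X_2=1)$ under $\theta$, and define $\tilde\nu$ likewise under $\tilde\theta$. The two measures have the same positive mass. By Step 1,
$$\Pr(A_2)=\int q\,d\nu,\qquad\Pr(A_t)=\int q^{t-2}(1-q)\,d\nu\quad(3\le t\le T),$$
and the same holds for $\tilde\nu$. So $\nu$ and $\tilde\nu$ give the same integral to every polynomial of degree at most $T-1$.

Combining this with (1) yields
$$\int(P-r_\theta)\,d\nu=\int(P-r_{\tilde\theta})\,d\tilde\nu.$$
The left side is nonnegative and the right side nonpositive, so both vanish. Hence $H=0$ $\nu$-almost everywhere, and $H=1$ $\tilde\nu$-almost everywhere. But $H$ has degree at most $T-1$, so its two integrals must agree. This is a contradiction. ∎

## E Proof of Corollary 2

(a) For $T=2$, use $\omega<1$. For $T=3$ and $T=4$, Theorem 1 and Lemma 2 show that the values are not confusable exactly when some $S$ satisfies (A5).

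A constant $S$ exists if and only if $1/(\tilde a-1)\le1/a$, that is, $\tilde b+1/b\le2$.

Since $\tilde f$ is convex, a linear $S$ exists if and only if the chord of $\tilde f$ lies below $f$. This means
$$(a-q)(\tilde a-1+q)\le\tilde a(\tilde a-1)\quad\text{on }[0,1].$$
Maximizing over $q$ gives the condition $a+\tilde a-1\le2\sqrt{\tilde a(\tilde a-1)}$. If the unconstrained maximizer is negative, then $a<\tilde a-1$ and both conditions hold. Substituting $2a-1=\coth(\theta/2)$, and likewise for $\tilde a$, gives $\sinh\frac{\theta+\tilde\theta}2\le2\sinh\frac\theta2$.

(b) The set is an open interval because $\omega$ is continuous and monotone in each endpoint. Let $n=T-1$, and consider $\theta$ together with $\theta\pm\delta$, where $\delta=C\tanh(\theta/4)^n$. In both regimes, $\delta\to0$ and $n(\delta/\theta)\{1+\log\coth(\theta/4)\}\to0$.

In the numerator of (3), $1-k^2t^2=(1-t^2)(1+O(\delta/\theta))$ over the range of integration. Hence $2n$ times the numerator equals $n\log\coth(\theta/4)+o(1)$. The standard expansion of the complete integral gives $2I(1,k)=\log(16/\delta)+o(1)$.

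The first quantity minus the second tends to $\log(C/16)$. So (4) eventually holds if $C<16$, and eventually fails if $C>16$. ∎

## F Proof of Theorem 2

### F.1 Part (a)

Fix $\tilde\theta>0$. By (3), $\omega(\tilde\theta,\theta)$ increases strictly to $(2/\pi)\arcsin e^{-\tilde\theta/2}$ as $\theta\to\infty$. If $\tilde\theta$ is at or above the stated threshold, (4) holds for every $\theta>\tilde\theta$, so $W_T(\tilde\theta)$ is unbounded.

Now let $\tilde\theta$ be below the threshold. By Theorem 1 we may assume $T\ge6$. Choose $\tilde\theta<\theta'<\theta''$ with $(T-1)\omega(\theta',\theta'')\ge1$, and take $S$ from (A5) for this pair. There is then an $\varepsilon>0$ such that
$$\tilde f+\varepsilon\le S\le(1-\varepsilon)f\quad\text{on }[0,1],\text{ for all }\theta\ge\theta''+1.$$

Let $a'$ correspond to $\theta'$, let $A=\sum_{j\ge1}|s_j|$, and let $B>\tilde bA^2/\varepsilon$. Set $U=L_{a'}(Y_4)$ if $X_4=0$, and $U=s_0+Y_4U'$ if $X_4=1$, where
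$$U'=\begin{cases}\sum_{j\ge1}s_j\prod_{t=5}^{j+3}Y_t&\text{if }X_5=\dots=X_T=1,\\-A+BY_\tau&\text{if $\tau\ge5$ is the first date with }X_\tau=0.\end{cases}$$

If $X_4=0$, the conditions for strict validity follow from (A4). Let $X_4=1$. A rule that never returns to zero gives $U$ the mean $S(q)$. A return replaces a conditional mean of $U'$ lying in $[-A,A]$ by $-A+Bp$. Under any rule, therefore,
$$S(q)-q\,(2A-Bp)^+\le\mathbb EU\le S(q)+Bp.$$

Under $\tilde\theta$ we have $q\le\tilde bp$, so the left side is at least $S-\tilde bA^2/B>\tilde f$. Under $\theta$ we have $p\le f/(b-1)$ by (A4), so the right side is at most $f$ once $b-1\ge B/\varepsilon$.

Thus $U$ is strictly valid for all large $\theta$, and Lemma A1 bounds $W_T(\tilde\theta)$ from above. By (1) it is bounded below by zero.

### F.2 Part (b)

The case $T=2$ is immediate. Otherwise set $V_0=\lambda$, and define a statistic of $j$ periods by
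$$V_j=\begin{cases}L_a(Y)&\text{if }X=0,\\\lambda(1+YV_{j-1})&\text{if }X=1.\end{cases}\tag{A6}$$
Here $(X,Y)$ is the first of the $j$ periods, and $V_{j-1}$ is computed from the others. Recursions of this type are familiar from the simulation of rational functions of a coin's bias (Mossel and Peres, 2005).

A rule matters only along the history on which all outcomes equal one. So the mean of $V_j$ is either
$$\lambda\sum_{l<i}(\lambda q)^l+(\lambda q)^iL_a(p)\quad\text{for some }0\le i<j,\qquad\text{or}\qquad\lambda\sum_{l\le j}(\lambda q)^l.\tag{A7}$$
Iterating (A4) shows that both expressions are at most $f$ under $\theta$, and that the first exceeds $\tilde f$ under $\tilde\theta$.

The second expression minus $\tilde f$ is a power series in $q$ whose coefficients are positive up to order $j$ and negative afterward. Divided by $q^j$, it is strictly decreasing. It is therefore positive on $(0,1)$ if it is nonnegative at $q=1$.

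For $j=T-3$, this condition reads $b-\tilde b\ge b\lambda^{T-1}$. By Lemma A1, confusable values satisfy
$$b-\tilde b<b\lambda^{T-1},\tag{A8}$$
which is the claim.

### F.3 Part (c)

Put $\Delta=b-\tilde b$, $\rho=1/(2a-1)=\tanh(\theta/2)$, and $\ell=1/(a-1)-1/a=b\lambda^2$. Let $U_0$ be the midpoint of $[1/a,1/(a-1)]$, which is the range of $f$, and define
$$U_m=\begin{cases}L_a(Y)&\text{if }X=0,\\ \{1+(Y-\tfrac12)U_{m-1}\}/(a-\tfrac12)&\text{if }X=1.\end{cases}$$
Since $(a-\frac12)f=1+(q-\frac12)f$ and $|Y-\frac12|=\frac12$, induction gives $|\mathbb E_\theta U_m-f|\le\rho^m\ell/2$.

Under $\tilde\theta$, the initial value and each step contribute an additional error of at most $\Delta$. Indeed $f-\tilde f$, $L_a-L_{\tilde a}$ and $\tilde f(\tilde a-a)/(a-\frac12)$ all lie in $[0,\Delta]$. Hence
$$|\mathbb E_{\tilde\theta}U_m-\tilde f|\le\frac{\Delta}{1-\rho}+\frac{\rho^m\ell}2.$$
The statistic $U=U_m-\rho^m\ell/2$ thus satisfies $\mathbb E_\theta U\le f$ and $\mathbb E_{\tilde\theta}U\ge\tilde f-\varepsilon$, where $\varepsilon=\Delta/(1-\rho)+\rho^m\ell$.

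Choose $j\ge1$ such that $\lambda^jb^2/(1-\rho)\le1/2$ for all $\theta\le\bar\theta$. If $T\ge j+3$, take $m=T-3-j$ and run (A6) for $j$ steps, with $U$ in place of $V_0$.

Under $\theta$ the resulting statistic has mean at most $f$. Under $\tilde\theta$, its mean is either the first expression in (A7), which exceeds $\tilde f$, or at least
$$\tilde f+(\lambda-\tilde\lambda)-\lambda^j\varepsilon.$$
Since $\lambda-\tilde\lambda>\Delta/b^2$, the statistic is strictly valid whenever $\Delta\ge2b^2\lambda^j\rho^m\ell$.

Using $\lambda\le2\rho$, confusable values must satisfy
$$\theta-\tilde\theta\le\Delta<2^{j+3}b^3\rho^{T-1}.$$
For $T<j+3$, the same bound follows from (A8).

### F.4 Part (d)

Let $n=T-1\ge2$, $\delta=\kappa(\theta/2)^n$ and $\tilde\theta=\theta-\delta$. Suppose the two values are not confusable along a sequence $\theta\to0$.

By Step 2 of Appendix A, with all rules admitted, a nontrivial separating statistic exists. Take one with the fewest periods and, by symmetry, with first covariate zero. Its restriction $\phi^0$ is nonzero, since otherwise the induction step would make it trivial.

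Apply the argument leading to (A1), now allowing any rule after the switch at date $s$. Subtracting $c$ and dividing by $d>0$ gives a statistic $V$ of at most $n$ periods, with first covariate one, such that
$$\mathbb E_\theta V\ge p\ge\mathbb E_{\tilde\theta}V.\tag{A9}$$
We regard $V$ as a statistic of exactly $n$ periods.

Let $P(q)$ be the mean of $V$ when the covariate stays at one. Then $r_\theta\le P\le r_{\tilde\theta}\le r_\theta+\delta/4$. Since $r_\theta(q)=(1-\lambda)\sum_{l\ge0}\lambda^lq^{l+1}$ and $\delta=O(\theta^n)$, the coefficient of $q^n$ in $P$ is $\theta^{n-1}(1+o(1))$.

Consider outcomes $h\in\{0,1\}^{n-1}$ in the first $n-1$ periods, with all covariates equal to one, and let $w_h(q)$ be their probability. After $h$, write $V=c_h+d_hY$ if the last covariate is one, and $V=c_h'+d_h'Y$ if it is zero. The coefficient of $q^n$ in $P$ is a signed sum of the $d_h$, so
$$\sum_h|d_h|\ge\theta^{n-1}(1+o(1)).\tag{A10}$$

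Let $D_h(q)=c_h'+d_h'r_\theta(q)-c_h-d_hq$, and define $\tilde D_h$ in the same way with $r_{\tilde\theta}$. Fix $q$. Apply (A9) under $\theta$ to the rule that switches in the last period exactly when $D_h(q)<0$. Apply it under $\tilde\theta$ to the rule that switches exactly when $\tilde D_h(q)>0$. Adding the two inequalities gives
$$\sum_hw_h(q)\{D_h^-(q)+\tilde D_h^+(q)\}\le\delta/4.$$
Moreover, $|D_h-\tilde D_h|\le|d_h'|\delta/4$.

Put $\eta=1/(2n)$ and $N=\sum_h|d_h'|$. At the three points $q=\frac12,\frac12\pm\eta$ we have $w_h(q)\ge2^{1-n}/e$, and hence
$$\sum_h|D_h(q)|\le e\,2^{n-3}\delta\,(1+N).\tag{A11}$$

The second difference of $D_h$ over these points is $2\theta\eta^2d_h'(1+o(1))$. Since $\delta=o(\theta)$, (A11) gives
$$N\le e\,2^nn^2(\delta/\theta)(1+o(1)).$$
The first difference of $D_h$ is $\eta\{d_h'(1+o(1))-d_h\}$. So (A11) also gives $\sum_h|d_h|\le N(1+o(1))+O(\delta)$.

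Comparing with (A10) yields $1\le en^2\kappa$, which contradicts the choice of $\kappa$. ∎
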